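# A Short Proof of Strong Convergence of a Hybrid Projection Algorithm for Equilibrium Problems, Variational Inequalities and Two Finite Families of Closed Quasi-ϕ-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Phuangphoo and Kumam on a hybrid projection algorithm for monotone equilibrium problems, monotone variational inequalities and two finite families of quasi-ϕ-nonexpansive mappings with a common solution. One inequality, derived from the three-point identity, controls both resolvents and both mappings at once. No modulus of convexity or smoothness is used. The proof applies whenever the space is reflexive and both it and its dual are strictly convex with the Kadec-Klee property, which includes the original setting. To identify the limit we assume that the mappings are closed, or satisfy a weaker condition. The original proof also uses closedness, although its statement omits it, and we show by an example that the hypothesis cannot be dropped.

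## 1. Introduction

In what follows, $E$ is a smooth, strictly convex and reflexive real Banach space, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. Following Alber [1], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2, \tag{1}$$

and write $\Pi_Kx$ for the minimizer of $\phi(\cdot,x)$ over a nonempty closed convex set $K$. The space has the *Kadec-Klee property* if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ together imply $v_n\to v$.

A mapping $T:C\to E$ is *quasi-ϕ-nonexpansive* if its fixed point set $\mathrm{Fix}(T)$ is nonempty and $\phi(w,Tx)\le\phi(w,x)$ for all $w\in\mathrm{Fix}(T)$ and $x\in C$. It is *closed* if its graph is norm closed. We call $p$ a *strong asymptotic fixed point* of $T$ if $v_n\to p$ and $Tv_n\to p$ for some sequence $\{v_n\}\subset C$. These points form the set $\widetilde{\mathrm{Fix}}(T)$, which equals $\mathrm{Fix}(T)$ when $T$ is closed.

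The *equilibrium problem* for $F:C\times C\to\mathbb R$ has the solution set $\mathrm{EP}(F)=\{z\in C:F(z,y)\ge0\ \forall y\in C\}$. We use the customary conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $A:C\to E^*$ be continuous and *monotone*, that is, $\langle x-y,Ax-Ay\rangle\ge0$ on $C$. Then $G(x,y)=\langle y-x,Ax\rangle$ satisfies (A1)–(A4), and $\mathrm{EP}(G)$ is the solution set $\mathrm{VI}(C,A)$ of the *variational inequality* for $A$.

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method, and Takahashi and Zembayashi [3] applied it to equilibrium problems in Banach spaces. In 2009, Kimura and Takahashi [4] simplified its analysis and weakened its geometric assumptions. They used Mosco convergence to identify the limit in advance as a projection onto the intersection of the shrinking sets. In 2011, Zegeye and Shahzad [5] combined finite families of equilibrium, variational inequality and fixed point problems in one scheme. In 2013, Phuangphoo and Kumam [6, Theorem 13] added a second family of mappings.

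**Theorem PK.** *Let $E$ be uniformly smooth and strictly convex, with the Kadec-Klee property. Suppose that*

1. *$F_1,\dots,F_M:C\times C\to\mathbb R$ satisfy (A1)–(A4);*
2. *$T_1,\dots,T_D,S_1,\dots,S_D:C\to E$ are closed and quasi-ϕ-nonexpansive;*
3. *$A_1,\dots,A_N:C\to E^*$ are continuous and monotone.*

*Extend each family periodically to all indices $n\ge0$, and assume that*

$$\Omega=\bigcap_{i=1}^D\big(\mathrm{Fix}(T_i)\cap\mathrm{Fix}(S_i)\big)\cap\bigcap_{k=1}^M\mathrm{EP}(F_k)\cap\bigcap_{j=1}^N\mathrm{VI}(C,A_j) \tag{2}$$

*is nonempty and bounded. Let $r_n\ge a>0$, and let $\alpha,\beta,\gamma\in(0,1)$ have sum $1$. Starting from $x_0\in C_0=C$, define*

$$
\begin{aligned}
&z_n\in C:\quad \langle y-z_n,A_nz_n\rangle+\tfrac1{r_n}\langle y-z_n,Jz_n-Jx_n\rangle\ge0\quad\forall y\in C,\\
&u_n\in C:\quad F_n(u_n,y)+\tfrac1{r_n}\langle y-u_n,Ju_n-Jx_n\rangle\ge0\quad\forall y\in C,\\
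&y_n=J^{-1}(\alpha Jx_n+\beta JT_nz_n+\gamma JS_nu_n),\\
&C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n)\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}\tag{3}
$$

*Then $x_n\to\Pi_\Omega x_0$.*

The word "closed" is missing from the statement printed in [6], but the proof there invokes closedness at its equations (81) and (89). Without it the statement is false (Example 6).

The proof in [6] has seven steps, one of which has four substeps. It makes a separate Kadec-Klee argument for each of six sequences, and it separates the terms of $Jy_n$ by Xu's inequality [7] for uniformly convex spaces. In 2026, Uba [8] treated a Bregman version of (3), with $T_i=I$ and countable families, in uniformly convex and uniformly smooth spaces. That work also uses an estimate with a modulus of uniform convexity [8, Lemma 4.4].

In this paper we replace those estimates by inequality (11). It comes from writing quasi-ϕ-nonexpansiveness as an upper bound that is affine in $JTx$, so that the bounds can simply be averaged. Such half-space inequalities, and their averages, are known from the work of Bauschke and Combettes [9] and of Bauschke, Borwein and Combettes [10]. The idea of identifying the limit first is taken from [4]. Our contribution is to combine these ideas so that one estimate treats $z_n$, $u_n$, $T_nz_n$ and $S_nu_n$ together.

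## 2. Preliminaries

From now on we assume:

**(H)** $E$ is reflexive, and both $E$ and $E^*$ are strictly convex and have the Kadec-Klee property.

The space in Theorem PK satisfies (H), because a uniformly smooth space is reflexive and has a uniformly convex dual. Under (H), $E$ is smooth, $J$ is a bijection, and $J^{-1}$ is the duality mapping of $E^*$ (see [11]). Moreover, $E^*$ also satisfies (H), and its functional (1), denoted by $\phi_*$, obeys

$$\phi_*(Jy,Jx)=\phi(x,y). \tag{4}$$

We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$. The function $\phi(\cdot,y)$ is continuous, strictly convex and coercive, so $\Pi_Ky$ exists and is unique. In particular, $\phi(x,y)=0$ only for $x=y$. Expanding (1) gives the well-known *three-point identity*

$$\phi(w,x)=\phi(w,z)+\phi(z,x)+2\langle w-z,Jz-Jx\rangle. \tag{5}$$

It shows that every set of the form $\{w:\phi(w,z)\le\phi(w,x)\}$ is closed and convex.

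The four lemmas below are known in substance, and we prove them for completeness. The first is a variant, for decreasing sets, of the convergence theorem for generalized projections of Ibaraki, Kimura and Takahashi [12].

**Lemma 1.** *Let $K_0\supset K_1\supset\cdots$ be closed convex sets with nonempty intersection $K$, let $x\in E$, and put $p=\Pi_Kx$. If $v_n\in K_n$ and $\limsup_n\phi(v_n,x)\le\phi(p,x)$, then $v_n\to p$. In particular, for every $p\in E$,*

$$\phi(v_n,p)\to0\quad\Longrightarrow\quad v_n\to p. \tag{6}$$

*Proof.* The sequence is bounded. Each weak cluster point $v$ lies in $K$ and satisfies $\phi(v,x)\le\phi(p,x)$ by weak lower semicontinuity, so $v=p$. Thus $v_n\rightharpoonup p$. By (1), the hypothesis now gives $\limsup\|v_n\|\le\|p\|$. Hence $\|v_n\|\to\|p\|$, and the Kadec-Klee property yields $v_n\to p$. For (6), take $K_n=E$ and $x=p$. □

**Lemma 2.** *The mappings $J$ and $J^{-1}$ are norm continuous. If $a_n\to p$, and either $\phi(b_n,a_n)\to0$ or $\phi(a_n,b_n)\to0$, then $b_n\to p$.*

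*Proof.* Let $a_n\to p$. Then

$$\phi_*(Ja_n,Jp)=\|p\|^2-\|a_n\|^2+2\langle a_n-p,Ja_n\rangle\to0,$$

so $Ja_n\to Jp$ by (6) in $E^*$. Thus $J$ is continuous, and by symmetry so is $J^{-1}$.

If $\phi(b_n,a_n)\to0$, then $\{b_n\}$ is bounded, and (5) gives

$$\phi(b_n,p)=\phi(b_n,a_n)+\phi(a_n,p)+2\langle b_n-a_n,Ja_n-Jp\rangle\to0.$$

Hence $b_n\to p$ by (6). If instead $\phi(a_n,b_n)\to0$, then by (4) the case just proved applies in $E^*$. It gives $Jb_n\to Jp$, and so $b_n\to p$. □

**Lemma 3** (Minty's lemma; compare [13]). *If $F$ satisfies (A1)–(A4), then*

$$\mathrm{EP}(F)=\{p\in C:F(y,p)\le0\ \ \forall y\in C\}.$$

*Proof.* The inclusion "$\subset$" follows from (A2). Let $p$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)p$ for $0<t<1$. Then

$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,p)\le tF(y_t,y).$$

Divide by $t$ and apply (A3) to get $F(p,y)\ge0$. □

In particular, $\mathrm{EP}(F)$ is closed and convex. So is the fixed point set of a quasi-ϕ-nonexpansive mapping $T$, since it equals $\{w\in C:\phi(w,Tx)\le\phi(w,x)\ \forall x\in C\}$ (for "$\supset$", take $x=w$). Hence $\Pi_\Omega$ is defined whenever $\Omega\neq\emptyset$.

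The last lemma serves only to show that the points $z_n$ and $u_n$, which the statement of Theorem PK takes as given, exist. It is a case of the existence theorem of Blum and Oettli [13], and we prove it by the classical minimax argument for monotone problems.

**Lemma 4.** *Let $F$ satisfy (A1)–(A4) with $\mathrm{EP}(F)\ne\emptyset$, and let $r>0$ and $x\in E$. There is exactly one $z\in C$ such that*

$$H(z,y):=rF(z,y)+\langle y-z,Jz-Jx\rangle\ge0\quad\forall y\in C.$$

*Proof.* We have $H(z,y)+H(y,z)\le-\frac12(\phi(y,z)+\phi(z,y))$. This gives uniqueness and (A2) for $H$. Conditions (A1), (A3) and (A4) also hold, as $J$ is continuous.

Fix $w\in\mathrm{EP}(F)$. The convex set $B=\{v\in C:\phi(v,x)\le\phi(w,x)+1\}$ is weakly compact. For $y_1,\dots,y_m\in B$, (A2) gives $\sum_{i,j}\lambda_i\lambda_jH(y_i,y_j)\le0$ for every probability vector $\lambda$. By von Neumann's minimax theorem for matrices, with $\lambda,\mu$ ranging over probability vectors,

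$$\min_\mu\max_\lambda\sum_{i,j}\lambda_i\mu_jH(y_i,y_j)=\max_\lambda\min_\mu\sum_{i,j}\lambda_i\mu_jH(y_i,y_j)\le0 .$$

For a minimizing $\mu$, convexity gives $H(y_i,\sum_j\mu_jy_j)\le0$ for all $i$. So the weakly compact sets $\{v\in B:H(y,v)\le0\}$, $y\in B$, have the finite intersection property, and hence a common point $z$. Lemma 3, applied on $B$, gives $H(z,\cdot)\ge0$ on $B$.

Since $H(z,w)\ge0$ and $F(z,w)\le0$, identity (5) gives $\phi(z,x)\le\phi(w,x)$. Thus $B$ is a neighborhood of $z$ in $C$. The convex function $H(z,\cdot)$ therefore has a local, and so global, minimum $0$ at $z$. □

## 3. Main Results

The following theorem contains Theorem PK.

**Theorem 5.** *Let $E$ satisfy (H), and let $C\subset E$ be nonempty, closed and convex. Suppose that*

1. *$F_1,\dots,F_M:C\times C\to\mathbb R$ satisfy (A1)–(A4);*
2. *$T_1,\dots,T_D,S_1,\dots,S_D:C\to E$ are quasi-ϕ-nonexpansive;*
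3. *$A_1,\dots,A_N:C\to E^*$ are continuous and monotone.*

*Extend the families periodically, and assume that the set $\Omega$ in (2) is nonempty. Let $r_n\ge a>0$, $\alpha\ge0$, $\beta,\gamma>0$ and $\alpha+\beta+\gamma=1$.*

*Then (3) is well defined, and $\{x_n\}$ converges strongly to a point $p$ that lies in every $\mathrm{EP}(F_k)$, $\mathrm{VI}(C,A_j)$, $\widetilde{\mathrm{Fix}}(T_i)$ and $\widetilde{\mathrm{Fix}}(S_i)$. If all $T_i$ and $S_i$ are closed, or more generally satisfy $\widetilde{\mathrm{Fix}}=\mathrm{Fix}$, then $p=\Pi_\Omega x_0$.*

*Proof.* Put $G_n(x,y)=\langle y-x,A_nx\rangle$. The proof has three steps.

*Step 1. The iteration is well defined, and $x_n$ and $y_n$ converge to the same point.*

Suppose that $x_n$ is defined and that $C_n$ is closed, convex and contains $\Omega$, as is the case for $n=0$. Lemma 4 provides $z_n$ and $u_n$. By (A2), for all $y\in C$,

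$$
\begin{aligned}
r_nG_n(y,z_n)&\le\langle y-z_n,Jz_n-Jx_n\rangle,\\
r_nF_n(y,u_n)&\le\langle y-u_n,Ju_n-Jx_n\rangle .
\end{aligned}\tag{7}
$$

For $y=w\in\Omega$ the left sides are nonnegative. So (5) and quasi-ϕ-nonexpansiveness give

$$
\begin{aligned}
\phi(w,T_nz_n)&\le\phi(w,z_n)\le\phi(w,x_n)-\phi(z_n,x_n),\\
\phi(w,S_nu_n)&\le\phi(w,u_n)\le\phi(w,x_n)-\phi(u_n,x_n).
\end{aligned}\tag{8}
$$

By convexity of $\|\cdot\|^2$ on $E^*$,

$$\phi(w,y_n)\le\alpha\phi(w,x_n)+\beta\phi(w,T_nz_n)+\gamma\phi(w,S_nu_n)\le\phi(w,x_n). \tag{9}$$

Thus the closed convex set $C_{n+1}$ contains $\Omega$, and $x_{n+1}$ is defined.

Let $K=\bigcap_nC_n\supset\Omega$ and $p=\Pi_Kx_0$. Since $p\in C_n$, we have $\phi(x_n,x_0)\le\phi(p,x_0)$, so $x_n\to p$ by Lemma 1. Since $p\in C_{n+1}$, we have $\phi(p,y_n)\le\phi(p,x_n)\to0$, so $y_n\to p$ by Lemma 2.

*Step 2. The sequences $z_n$, $u_n$, $T_nz_n$ and $S_nu_n$ all converge to $p$.*

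Fix $w\in\Omega$. By (5), $\phi(w,v)=\phi(w,x_n)+\phi(x_n,v)-2\langle w-x_n,Jv-Jx_n\rangle$ for every $v\in E$. Substitute this for the leftmost terms of (8) and cancel $\phi(w,x_n)$:

$$
\begin{aligned}
\phi(z_n,x_n)+\phi(x_n,T_nz_n)&\le2\langle w-x_n,JT_nz_n-Jx_n\rangle,\\
\phi(u_n,x_n)+\phi(x_n,S_nu_n)&\le2\langle w-x_n,JS_nu_n-Jx_n\rangle .
\end{aligned}\tag{10}
$$

Add these with weights $\beta$ and $\gamma$. By the definition of $y_n$,

$$
\beta\big[\phi(z_n,x_n)+\phi(x_n,T_nz_n)\big]+\gamma\big[\phi(u_n,x_n)+\phi(x_n,S_nu_n)\big]\le2\langle w-x_n,Jy_n-Jx_n\rangle. \tag{11}
$$

The right side tends to $0$ by Step 1 and the continuity of $J$. Hence the four nonnegative terms on the left tend to $0$, and Lemma 2 gives the claim.

*Step 3. Identification of $p$.*

Fix $j$ and $y\in C$, and let $n\to\infty$ through $n\equiv j\pmod N$. By (A4), (7) and Step 2,

$$G_j(y,p)\le\liminf_n G_j(y,z_n)\le\lim_n\frac1a\|y-z_n\|\,\|Jz_n-Jx_n\|=0 .$$

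Lemma 3 gives $p\in\mathrm{EP}(G_j)=\mathrm{VI}(C,A_j)$. The same argument with $F_k$ and $u_n$, along $n\equiv k\pmod M$, gives $p\in\mathrm{EP}(F_k)$. Along $n\equiv i\pmod D$, Step 2 says that $p\in\widetilde{\mathrm{Fix}}(T_i)\cap\widetilde{\mathrm{Fix}}(S_i)$.

If $\widetilde{\mathrm{Fix}}=\mathrm{Fix}$ for all these mappings, then $p\in\Omega$. Since $p$ minimizes $\phi(\cdot,x_0)$ over $K\supset\Omega$, it follows that $p=\Pi_\Omega x_0$. □

**Example 6** (closedness cannot be omitted from Theorem PK). Take $E=\mathbb R$, $C=[0,2]$, $M=N=D=1$, $F_1=0$, $A_1=0$ and $T_1=S_1=T$, where

$$Tx=\begin{cases}0,&0\le x\le1,\\ 1,&1<x\le2.\end{cases}$$

Then $\mathrm{Fix}(T)=\Omega=\{0\}$ and $|Tx|\le|x|$, so all hypotheses other than closedness hold. Also $z_n=u_n=x_n$.

Start from $x_0=2$. If $x_n>1$ and $C_n=[0,x_n]$, then $y_n=\alpha x_n+1-\alpha$ lies in $(1,x_n)$. Hence $x_{n+1}=(x_n+y_n)/2>1$ and $C_{n+1}=[0,x_{n+1}]$. By induction,

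$$x_n=1+\Big(\frac{1+\alpha}2\Big)^n\longrightarrow1\notin\Omega .$$

## 4. Deduced Theorems

The same proof allows countable families, visited in a recurrent order as in [8], and variable weights.

**Corollary 7.** *Theorem 5 remains true under the following two changes.*

1. *The families are finite or countable, and the members used at step $n$ are chosen so that every member is used infinitely often.*
2. *The weights are numbers $\alpha_n,\beta_n,\gamma_n\ge0$ with sum $1$, such that $\liminf\beta_n>0$ and $\liminf\gamma_n>0$.*

*Proof.* Step 1 and inequality (11) hold for any order and any nonnegative weights with sum $1$. The lower bounds on $\beta_n$ and $\gamma_n$ complete Step 2. In Step 3, replace each residue class by the set of steps at which the given member is used. □

Taking $T_i=I$ in Theorem 5 gives the convergence of the scheme of Zegeye and Shahzad [5], for closed $S_i$ and under (H). Taking all $F_k=0$ gives $u_n=x_n$, and taking all $A_j=0$ gives $z_n=x_n$. This yields Corollaries 16–18 of [6] for closed mappings.

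## 5. Some Applications

*5.1. Weak Relatively Nonexpansive and Relatively Nonexpansive Mappings.* A quasi-ϕ-nonexpansive mapping $T$ is *weak relatively nonexpansive* if $\widetilde{\mathrm{Fix}}(T)=\mathrm{Fix}(T)$. It is *relatively nonexpansive* if it has the stronger property that $v_n\rightharpoonup p$ and $v_n-Tv_n\to0$ imply $Tp=p$. Theorem 5 applies directly to both classes.

**Corollary 8.** *In the setting of Theorem 5, if every $T_i$ and $S_i$ is weak relatively nonexpansive or relatively nonexpansive, then $x_n\to\Pi_\Omega x_0$.*

*5.2. Hilbert Spaces.* In a Hilbert space, $J=I$, $\phi(x,y)=\|x-y\|^2$, and $\Pi_\Omega$ is the metric projection $P_\Omega$. A nonexpansive mapping with a fixed point is closed and quasi-ϕ-nonexpansive.

**Corollary 9.** *In the setting of Theorem 5, if $E$ is a Hilbert space and every $T_i$ and $S_i$ is nonexpansive, then $x_n\to P_\Omega x_0$.*

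*Remark 10.* The proof is simpler than the earlier ones in the following respects.

(a) Inequality (11) replaces the uniform convexity estimates of [6, 8], as well as the four separate convergence arguments in [6] for $z_n$, $u_n$, $T_nz_n$ and $S_nu_n$.

(b) The Kadec-Klee argument is made once, in Lemma 1. Mosco convergence, the variational characterization of $\Pi_K$ and firm nonexpansiveness of the resolvents are not needed.

(c) Three hypotheses of [6] are not used: uniform smoothness (beyond (H)), boundedness of $\Omega$, and $\alpha>0$.
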